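# On the Adaptivity of Zeroth-Order Optimization with a Historical Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to guide zeroth-order (ZO) optimization is to query the previous update direction together with $q$ random directions. Cheng, Wu and Zhu (2021) proved that this method, History-PRGF, has error $O(nL/T)$ on $L$-smooth convex functions in $\mathbb R^d$ for learning rates $1/\hat L$ with $L\le\hat L\le nL$, where $n=(d-1)/q$. We show that the same algorithm also adapts to the spectrum of the curvature. If a matrix $H$ bounds the Hessian, then $nL$ can be replaced by $\hat L+\sqrt{nL\hat L}+\operatorname{tr}(H)/q$, which is smaller by a factor of order up to $\sqrt n$. This holds for every $\hat L\ge L$, extends to non-convex functions, and is optimal for the algorithm among bounds valid for all $T$. On strongly convex quadratics the gain reaches order $n$. We also prove an accelerated counterpart, which that work left open. With an explicit rule for its momentum step and $q\gtrsim\log T$, History-PARS has error $O((n^2L+n\hat L)/T^2)$ without knowing $L$, compared with the earlier $O(n^2\hat L/T^2)$.

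## 1 Introduction

Black-box attacks and policy search require minimizing a function whose gradient cannot be accessed. The random gradient-free (RGF) method [10] estimates the gradient by finite differences along $q$ random directions. In the worst case it needs about $n\approx d/q$ times as many iterations as gradient descent. Accelerated random search (ARS) [10] loses the same factor against its first-order counterpart.

Prior information can reduce this loss. Meier et al. [9] proposed using the last update direction as the prior. They analyzed linear functions and a random model of gradient change. Cheng, Wu and Zhu [1] named this method History-PRGF and established its convergence rate. For $L\le\hat L\le nL$, after a burn-in of order $n$, their Theorems 3 and 4 bound the expected error by

$$\Big(\frac{32}{q}+2\Big)\frac{2L(d/q)R^2}{T-\lceil d/q\rceil+1}\qquad\text{and}\qquad 2\exp\Big(-0.1\frac qd\frac\tau LT\Big)\delta_0$$

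in the convex and $\tau$-strongly convex cases. Here $R$ is a level-set radius and $\delta_0$ is the initial error. Thus the prior compensates for a learning rate that is too small, but these bounds never beat RGF with learning rate $1/L$. For the accelerated method History-PARS, [1] observed similar robustness in experiments and left its proof open. Two questions remain: *can the historical prior improve the dependence on the dimension?* And *does its robustness survive acceleration?*

We answer both positively. First, we analyze History-PRGF when the Hessian is bounded by a matrix $H$ unknown to the algorithm. We track the curvature along the prior together with its alignment with the gradient. This replaces $nL$ by $\hat L+\sqrt{nL\hat L}+\operatorname{tr}(H)/q$, with no burn-in and no upper limit on $\hat L$. The main estimate does not use convexity.

Then we show that each of the three terms is necessary in a bound valid for all $T$. For strongly convex quadratics we obtain a linear rate whose exponent has no explicit dependence on $d$.

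Finally, we give a computable rule for the momentum step of History-PARS and prove that the resulting method is robust to the learning rate. Under $L$-smoothness and convexity alone, this improves the guarantee in [1] by a factor of order $\min\{\hat L/L,n\}$.

Several later works are related. Ryabchenko et al. [11] treat external hints for non-convex functions, with rates expressed through the angles that the hints attain. Our task is to bound those angles for the historical prior. Ghosh et al. [2] also study subspace descent that reuses an informative past direction.

Trace-dependent rates are known for other ZO methods. Yue et al. [15] obtain them with step sizes tuned to the spectrum, along with stronger accelerated rates for quadratics and for functions with Lipschitz Hessian. Ye et al. [14] estimate the trace to set the step size, and line search [12] is another way to adapt it. We do not claim a lower query complexity than these methods. What is new here is that the historical prior produces such adaptation at a fixed, untuned learning rate.

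## 2 Setups

**Problem class.** Let $d\ge3$, and let $f:\mathbb R^d\to\mathbb R$ be differentiable with $f^*=\inf f>-\infty$. Fix a nonzero matrix $0\preceq H\preceq LI$ and write $\|z\|_H^2=z^\top Hz$. We assume that $f$ is *$H$-smooth*:

$$|(\nabla f(x)-\nabla f(y))^\top z|\le\|x-y\|_H\|z\|_H\quad\text{for all }x,y,z.\tag{1}$$

For $C^2$ functions this means $-H\preceq\nabla^2f\preceq H$. Every $L$-smooth function satisfies (1) with $H=LI$, so the setting of [1] is included. Often $\operatorname{tr}H\ll dL$. For example, an average of losses $\varphi_i(a_i^\top x)$ with $|\varphi_i''|\le1$ and $\|a_i\|\le1$ admits $\operatorname{tr}H\le1$.

Let $\delta_t=f(x_t)-f^*$. When $f$ is convex, we assume that its set of minimizers $X^*$ is nonempty, and define

$$R_0=\operatorname{dist}(x_0,X^*),\qquad R=\sup_{f(x)\le f(x_0)}\operatorname{dist}(x,X^*).$$

This $R$ is at most the radius used in [1]. We call $f$ *$\tau$-PL* if $\|\nabla f\|^2\ge2\tau(f-f^*)$. Every $\tau$-strongly convex function is $\tau$-PL.

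**Oracle and notation.** As in [1], one query returns a directional derivative $\nabla f(x)^\top v$. We fix $1\le q\le d-1$ and $\hat L\ge L$, and put

$$n=\frac{d-1}q,\qquad\eta=\frac1{\hat L},\qquad\bar\lambda=\frac{\operatorname{tr}H}{d-2},\qquad T_0=\sqrt{n\hat L/L}.$$

Note that $n\bar\lambda\le2\operatorname{tr}(H)/q$. We write $\overline v=v/\|v\|$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. Appendix A collects some standard facts.

## 3 Greedy descent with the historical prior

### 3.1 The History-PRGF algorithm and general analysis

Let $\nabla_t$ be the gradient at the query point of iteration $t$, let $G_t=\|\nabla_t\|$, and let $p_t$ be a unit prior. Draw $q$ independent standard Gaussian vectors, and let $P_t$ be the projector onto the span of their components orthogonal to $p_t$. With $q+1$ queries we obtain the PRGF estimator

$$g_t=h_t+w_t,\qquad h_t=(\nabla_t^\top p_t)p_t,\qquad w_t=P_tr_t,\qquad r_t=\nabla_t-h_t.\tag{2}$$

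> **Algorithm 1 (History-PRGF [9, 1]).** Draw $p_0$ uniformly from the unit sphere. For $t=0,\dots,T-1$, compute (2) at $x_t$ and set $x_{t+1}=x_t-\eta g_t$ and $p_{t+1}=\overline{g_t}$.

We write $\mathbb E_t$ for expectation given everything before the draw of $P_t$. Define

$$C_t=\frac{\|g_t\|^2}{G_t^2},\quad D_t=\frac{\|h_t\|^2}{G_t^2},\quad\xi_t=\|P_t\overline{r_t}\|^2,\quad\rho_t=\frac{\|w_t\|^2}{\|g_t\|^2},\quad\ell_t=\|p_t\|_H^2 .$$

Here $C_t$ and $D_t$ are the squared cosines of the estimator and of the prior with the gradient, and

$$C_t=D_t+(1-D_t)\xi_t\ge\xi_t.\tag{3}$$

If $r_t=0$, let $\overline{r_t}$ be any unit vector orthogonal to $p_t$. If $\nabla_t=0$, set $C_t=D_t=1$, $\rho_t=0$ and $p_{t+1}=p_t$.

Since $\nabla_t^\top g_t=\|g_t\|^2$, condition (1) gives the following inequalities for Algorithm 1:

$$\delta_t-\delta_{t+1}\ge\eta(1-\eta L/2)\|g_t\|^2\ge\tfrac\eta2C_tG_t^2,\tag{4}$$

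$$\|h_t\|\ge(1-\eta\ell_t)\|g_{t-1}\|\ge(1-\eta L)\|g_{t-1}\|.\tag{5}$$

**Lemma 1** (Proof in Appendix B.1). *Let $\Sigma_T=\sum_{t<T}C_t$. Almost surely, $\min_{t<T}G_t^2\le2\hat L\delta_0/\Sigma_T$. If $f$ is convex, then $\delta_T\le2\hat LR^2/\Sigma_T$. If $f$ is $\tau$-PL, then $\delta_T\le\delta_0e^{-\eta\tau\Sigma_T}$.*

Before using $H$, we record that (4) and (5) already sharpen the constants in [1].

**Proposition 1** (Proof in Appendix B.1). *Let $\Lambda_0=(n-1)L+\hat L$. For any $p_0$, Algorithm 1 satisfies $\mathbb E\delta_T\le2\Lambda_0R^2/T$ if $f$ is convex, and $\mathbb E\delta_T\le\delta_0e^{-\tau(T-n)/\Lambda_0}$ if $f$ is $\tau$-PL.*

For $\hat L\le nL$ we have $\Lambda_0\le2nL$, so Proposition 1 implies Theorems 3 and 4 of [1].

### 3.2 Analysis of the curvature along the prior

By (5), the prior deteriorates at rate $\eta\ell_t$. The analysis in [1] uses the worst-case rate $\eta L$. However, the prior is assembled from random directions, whose curvature is about $\bar\lambda$. We measure the excess by $b_t=(\ell_t-8\bar\lambda)_+$.

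**Lemma 2** (Proof in Appendix B.2). *Suppose $p_{t+1}=\overline{g_t}$ and the query point is chosen before $P_t$ is drawn. Then*

$$b_{t+1}\le(1-\rho_t/2)\,b_t+Z_t,\qquad Z_t\ge0,\qquad\mathbb E_tZ_t\le16L/n .$$

**Lemma 3** (Proof in Appendix B.2). *In Algorithm 1, $D_t\ge a(1-3\eta\ell_t-\eta La)$ for all $t\ge1$ and $a\in[0,C_{t-1}]$.*

Our main results are stated in terms of

$$\Lambda=\hat L+\sqrt{nL\hat L}+\frac{\operatorname{tr}H}{q}.\tag{6}$$

**Theorem 1** (Alignment; proof in Appendix B.3). *Let $f$ be $H$-smooth, not necessarily convex, and let $\epsilon=10^{-5}\hat L/\Lambda$. In Algorithm 1, for every $T\ge1$,*

$$\Pr\big(\Sigma_T<\epsilon T/6\big)\le4e^{-T/(18T_0)}.$$

*Sketch of the proof.* By Lemma 3, alignment is lost quickly only when the prior has high curvature. But when alignment is low, the fresh directions make up a large share $\rho_t$ of the estimator, and Lemma 2 then removes the excess curvature. We combine the two effects in one potential and use an exponential drift argument in the style of Hajek [3].

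**Theorem 2** (History-PRGF; proof in Appendix B.3). *There is an absolute constant $c_0>0$ such that the following hold for Algorithm 1, for all $\hat L\ge L$ and $T\ge1$.*

1. *For every $H$-smooth $f$, $\ \mathbb E\min_{t<T}\|\nabla f(x_t)\|^2\lesssim\Lambda\delta_0/T$.*
2. *If $f$ is also convex, then $\mathbb E\delta_T\lesssim\Lambda R^2/T$.*
3. *If $f$ is also $\tau$-PL, then $\mathbb E\delta_T\le5\delta_0\exp(-c_0\tau T/\Lambda)$.*

**Remark 1.** We always have $\Lambda\lesssim\hat L+nL$. If $\hat L=L$ and $\operatorname{tr}H=rL$, then $\Lambda\asymp L(\sqrt{d/q}+r/q)$, compared with $Ld/q$ in [1]. For $q=1$ and $r\le\sqrt d$, the dimension factor in the query complexity falls from $d$ to $\sqrt d$. This gain is due to the prior: RGF with the same learning rate needs $\Omega(n\hat L/L)$ iterations to halve the error on a rank-one quadratic (Appendix B.4).

### 3.3 Optimality and the quadratic case

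**Theorem 3** (Lower bound; proof in Appendix B.4). *Fix $d,q,L,\hat L$ and $\Theta\in[L,dL]$. There are a convex quadratic with Hessian $H\preceq LI$ and $\operatorname{tr}H\le\Theta$, a point $x_0$ with $0<R<\infty$, and a $T\ge1$ for which Algorithm 1 has*

$$\mathbb E\delta_T\gtrsim\Big(\hat L+\sqrt{nL\hat L}+\frac\Theta q\Big)\frac{R^2}T .$$

Theorems 2 and 3 therefore determine the worst-case value of $\sup_TT\,\mathbb E\delta_T/R^2$ up to an absolute constant. Faster decay at large $T$ is not excluded. For quadratics, the middle term disappears from the linear rate.

**Theorem 4** (Quadratics; proof in Appendix B.5). *If $f$ is quadratic with Hessian $H\succeq\tau I$ and $\tau>0$, then Algorithm 1 satisfies*

$$\mathbb E\delta_T\le4n\,\delta_0\exp\Big(-\frac{\tau T}{48(\hat L+\operatorname{tr}(H)/q)}\Big).$$

## 4 Extension to the History-PARS algorithm

History-PARS [1] uses $g_t$ for a descent step and the unbiased estimator $\hat g_t=h_t+nw_t$ for a momentum step governed by a parameter $\theta_t$. In [1], $\theta_t$ must satisfy an implicit inequality in every iteration. Only values of order $\eta/n^2$ are guaranteed to do so, which gives the rate $O(n^2\hat LR_0^2/T^2)$.

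We keep both estimators, the prior and the fixed learning rate. We fix the averaging weights in advance and choose $\theta_t$ from cumulative observations. Let $c=10^{-6}$, $\omega_t=t+n+1$ and $W_t=\omega_t\omega_{t+1}$. Define $B_t$ for $t\ge0$ and $\theta_t$ for $t\ge1$ by

$$\begin{aligned}B_t&=n^2\Delta+\eta\sum_{s<t}W_s\|g_s\|^2+n\hat L\max_{s\le t}\|m_s-x_0\|^2,\\ \theta_t&=\min\Big\{\theta_{t-1},\ \frac{cB_t}{n\sum_{s<t}W_s\,g_s^\top\hat g_s}\Big\},\end{aligned}\tag{7}$$

where $\Delta$ and $m_s$ are specified below. Normalizing by accumulated gradient norms follows adaptive accelerated methods such as [7]. Using the distance travelled follows [4].

> **Algorithm 2 (History-PARS with rule (7)).** The input includes a cap $0<\bar\theta\le c\eta/n$, which may be chosen after line 1.
>
> 1. Obtain $\nabla f(x_0)$ with $d$ queries, and stop if it is zero. Run $\lceil n\rceil$ iterations of Algorithm 1 from $x_0$ with first prior $\overline{\nabla f(x_0)}$. Keep only the number $\Delta=\frac\eta2\sum_t\|g_t\|^2$.
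> 2. Set $m_0=x_0$ and $\theta_0=\bar\theta$, and draw $p_0$ uniformly.
> 3. For $t=0,\dots,T-1$, compute $g_t$ and $\hat g_t$ at $y_t=x_t+\frac2{\omega_{t+1}}(m_t-x_t)$. Set $x_{t+1}=y_t-\eta g_t$, $\ m_{t+1}=m_t-\theta_t\omega_t\hat g_t$ and $p_{t+1}=\overline{g_t}$. Compute $\theta_{t+1}$ by (7).
> 4. Return $x_{\rm out}$, whichever of $x_T$ and $x_0$ has the smaller function value.

Line 1 costs $O(d)$ queries once. Each iteration costs $q+1$ queries.

**Theorem 5** (History-PARS; proof in Appendix C). *There is an absolute constant $c_1$ with the following property. Let $f$ be convex and $H$-smooth, and let $q\ge c_1\log(2T)$. Put*

$$\Lambda_+=\hat L+\sqrt{nL\hat L}\,\log\Big(e+\sqrt{nL/\hat L}\Big)+\frac{\operatorname{tr}H}q .$$

*Then Algorithm 2 satisfies*

$$\mathbb Ef(x_{\rm out})-f^*\lesssim\frac{(n\Lambda_++1/\bar\theta)(R_0^2+\bar\theta n^2\delta_0)}{T^2}.$$

*Sketch of the proof.* Rule (7) keeps the accumulated variance of the momentum steps below a small multiple of the ARS potential. The main task is to show that it never makes $\theta_t$ too small, even though momentum moves the query point and may spoil the prior. Summation by parts shows that the total squared change of the gradient is controlled by the *changes* of the momentum, which are small. Lemma 2 then gives good alignment on average.

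The cap can be chosen without knowing $L$, $H$ or $R$.

**Corollary 1** (Proof in Appendix C.4). *Assume the conditions of Theorem 5.*

*(a) With $\bar\theta=c\min\{\eta/n,\ \Delta/(n^2\|\nabla f(x_0)\|^2)\}$,*

$$\mathbb Ef(x_{\rm out})-f^*\lesssim\frac{(n^2L+n\hat L)R_0^2}{T^2}.$$

*(b) Let $T\ge n$. First run Algorithm 1 for $T$ iterations, and set $\bar\theta=\frac{c\eta}{nT}\sum_{t<T}\|g_t\|^2/(g_t^\top\hat g_t)$ from that run, with $0/0=1$. Then start Algorithm 2 from its last iterate. This gives*

$$\mathbb Ef(x_{\rm out})-f^*\lesssim\frac{n\Lambda_+R^2}{T^2}.$$

**Remark 2.** Part (a) is the accelerated analogue of Theorem 3 in [1]. Throughout the same range $L\le\hat L\le nL$, it recovers the rate of ARS run with the true $L$. Part (b) adds adaptation to the spectrum.

## 5 Conclusion and discussion

We determined the optimal order of the constant in the $1/T$ rate of History-PRGF and showed that it can be polynomially smaller than previously known. We also proved that a version of History-PARS is robust to its learning rate.

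The results have four limitations.

1. As in [1], finite-difference error is not modelled.
2. Except in Proposition 1, the absolute constants are large. We report no experiments.
3. Theorem 5 needs $q\gtrsim\log T$ and concerns rule (7), not the heuristic rule used in the experiments of [1].
4. Theorem 3 is a lower bound for History-PRGF, not for all ZO methods.

It remains open whether the term $\sqrt{nL\hat L}$ is needed in the linear rate for general strongly convex functions.

## A Supplemental materials for Section 2

**Random projections.** By rotation invariance,

$$P_t\overline{r_t}=\xi_t\overline{r_t}+\sqrt{\xi_t(1-\xi_t)}\,u_t.\tag{8}$$

Given the past, $u_t$ is uniform on the unit sphere of $\{p_t,\overline{r_t}\}^\perp$ and independent of $\xi_t$. The variable $\xi_t$ is independent of the past. It is distributed as the sum of $q$ squared coordinates of a uniform unit vector in $\mathbb R^{d-1}$ (cf. [1, 5]). Hence

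$$\mathbb E\xi_t=\frac1n,\qquad\mathbb E\xi_t^2=\frac{q(q+2)}{(d-1)(d+1)}\le\frac3{n^2},\qquad\mathbb E_tw_t=\frac{r_t}n .$$

Put $\xi_t'=\min\{\xi_t,1/n\}$. Applying $\min\{x,1\}\ge\frac23x-\frac19x^2$ to $x=n\xi_t$ gives

$$\mathbb E\xi_t'\ge\frac1{3n}.\tag{9}$$

**Curvature of a random direction.** Let $u$ be uniform on the unit sphere of a subspace of dimension $m\ge d-2$. Let $X=\|u\|_H^2$, and let $H'$ be the compression of $H$ to that subspace. Then

$$\mathbb EX=\frac{\operatorname{tr}H'}m\le\bar\lambda,\qquad\mathbb EX^2=\frac{(\operatorname{tr}H')^2+2\operatorname{tr}(H'^2)}{m(m+2)},$$

so $\operatorname{Var}X\le2L\bar\lambda/m$. Since $(X-2\bar\lambda)_+\le(X-\mathbb EX)^2/(4\bar\lambda)$ and $n\le2m$, we get

$$\mathbb E(X-2\bar\lambda)_+\le L/n.\tag{10}$$

**Smoothness.** Condition (1) implies $f(x+z)\le f(x)+\nabla f(x)^\top z+\frac12\|z\|_H^2$. In particular $\|\nabla f\|^2\le2L(f-f^*)$, and $\delta_0\le LR_0^2/2$ when a minimizer exists.

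For convex $f$, the vector $\zeta=\nabla f(y)-\nabla f(x)$ satisfies the cocoercivity inequality

$$(\zeta^\top z)^2\le\zeta^\top(y-x)\,\|z\|_H^2\quad\text{for all }z.\tag{11}$$

The usual argument [8] applies. The function $F(v)=f(v)-\nabla f(x)^\top v$ is minimized at $x$, so $F(y)-F(x)\ge F(y)-F(y-z)\ge\zeta^\top z-\frac12\|z\|_H^2$. Add the same inequality with $(x,y,z)$ replaced by $(y,x,-z)$, and optimize over scalar multiples of $z$.

## B Supplemental materials for Section 3

### B.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Summing (4) gives the first claim. For convex $f$ we have $\delta_t\le RG_t$. So, as long as $\delta_{t+1}>0$, (4) gives $1/\delta_{t+1}\ge1/\delta_t+\eta C_t/(2R^2)$. For $\tau$-PL functions, (4) gives $\delta_{t+1}\le(1-\eta\tau C_t)\delta_t$. ∎

*Proof of Proposition 1.* Let $a=(1-\eta L)^2$, $\beta=a(1-1/n)$ and $e_t=\mathbb E\delta_t$. We have $\mathbb E_t\|g_t\|^2=(1-1/n)\|h_t\|^2+G_t^2/n$. With (5) and $g_{-1}=0$, this gives $\mathbb E\|g_t\|^2\ge\beta\,\mathbb E\|g_{t-1}\|^2+\mathbb EG_t^2/n$. Unrolling and using (4),

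$$e_t-e_{t+1}\ge\frac{(1-a)(1-\beta^{t+1})}{2Ln(1-\beta)}\min_{s\le t}\mathbb EG_s^2\ge\frac{1-\beta^{t+1}}{2\Lambda_0}\min_{s\le t}\mathbb EG_s^2 .$$

The last step uses $Ln(1-\beta)/(1-a)=(n-1)L+L/(1-a)\le\Lambda_0$. Also, $\sum_{t<T}(1-\beta^{t+1})\ge T-n$.

In the PL case the minimum is at least $2\tau e_t$, which proves the claim. In the convex case it is at least $e_t^2/R^2$. Since $\Lambda_0\ge nL$, we obtain, when $e_T>0$,

$$\frac1{e_T}\ge\frac2{LR^2}+\frac{T-n}{2\Lambda_0R^2}\ge\frac T{2\Lambda_0R^2}.\qquad∎$$

### B.2 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $v=\sqrt{\xi_t}\,\overline{r_t}+\sqrt{1-\xi_t}\,u_t$. By (8), $p_{t+1}=\pm\sqrt{1-\rho_t}\,p_t+\sqrt{\rho_t}\,v$. Put $\zeta_t=Hp_t/\sqrt{\ell_t}$, with $\zeta_t=0$ if $\ell_t=0$. Then $\|\zeta_t\|^2\le L$, and

$$\begin{aligned}\ell_{t+1}&\le(1-\rho_t)\ell_t+2\sqrt{\rho_t\ell_t}\,|\zeta_t^\top v|+\rho_t\|v\|_H^2\\&\le(1-\rho_t/2)\ell_t+2(\zeta_t^\top v)^2+\rho_t\|v\|_H^2 .\end{aligned}$$

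Moreover, $(\zeta_t^\top v)^2\le2L\xi_t+2(\zeta_t^\top u_t)^2$ and $\|v\|_H^2\le2L\xi_t+2\|u_t\|_H^2$. Therefore $\ell_{t+1}\le(1-\rho_t/2)\ell_t+4\rho_t\bar\lambda+Z_t$, where

$$Z_t=6L\xi_t+4(\zeta_t^\top u_t)^2+2(\|u_t\|_H^2-2\bar\lambda)_+ .\tag{12}$$

Subtracting $8\bar\lambda$ and taking positive parts gives the recursion. Finally, $\mathbb E_t(\zeta_t^\top u_t)^2\le L/(d-2)\le2L/n$. With (10), this gives $\mathbb E_tZ_t\le(6+8+2)L/n$. ∎

*Proof of Lemma 3.* We may assume $\nabla_t\ne0$. By (1), $G_t\le G_{t-1}+\eta\sqrt{L\ell_t}\,\|g_{t-1}\|$. Together with (5), this gives

$$\sqrt{D_t}\ge\frac{(1-\eta\ell_t)\sqrt{C_{t-1}}}{1+\eta\sqrt{L\ell_tC_{t-1}}}\ge\frac{(1-\eta\ell_t)\sqrt a}{1+\eta\sqrt{L\ell_ta}},$$

since the middle expression is nondecreasing in $C_{t-1}$. Now square, and use $\big(\frac{1-x}{1+y}\big)^2\ge1-2x-2y$ for $x,y\ge0$, followed by $2\sqrt{L\ell_ta}\le\ell_t+La$. ∎

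### B.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose first that $\epsilon<1/n$. The variables $n\xi_t'$ are independent, lie in $[0,1]$, and have mean at least $1/3$. By (3) and Hoeffding's inequality, $\Sigma_T\ge T/(6n)$ except with probability $e^{-T/18}$. This suffices because $T_0\ge1$.

Now suppose $k:=n\epsilon\ge1$. Let $\tilde C_t=\min\{C_t,2\epsilon\}$, $\tilde D_t=\min\{D_t,2\epsilon\}$ and $\tilde C_{-1}=0$. With $\mu=360\eta k$, define

$$U_t=3-\tilde C_{t-1}/\epsilon+\mu b_t\ \ge1 .$$

Let $I_t=\mathbf 1\{D_t\le\epsilon\}$ and $I_t'=\mathbf 1\{D_t<2\epsilon\}$. We bound the three terms of

$$U_{t+1}-U_t=\frac{\tilde C_{t-1}-\tilde D_t}\epsilon-\frac{\tilde C_t-\tilde D_t}\epsilon+\mu(b_{t+1}-b_t).$$

*First term.* It is nonpositive if $t=0$ or $I_t'=0$. Otherwise we apply Lemma 3 with $a=\tilde C_{t-1}\le2\epsilon$ and use $\ell_t\le b_t+8\bar\lambda$. In all cases the term is at most

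$$6\eta b_tI_t'+48\eta\bar\lambda+4\eta L\epsilon .$$

*Second term.* We always have $\tilde C_t\ge\tilde D_t$. If $I_t'=1$, then $C_t-D_t\ge\xi_t'/2$ by (3). Since $\xi_t'\le\epsilon$, it follows that $\tilde C_t-\tilde D_t\ge I_t\xi_t'/2$. By (9), the second term, including its sign, has conditional mean at most $-I_t/(6k)$.

*Third term.* If $I_t'=1$, then

$$\rho_t=\frac{C_t-D_t}{C_t}\ge\frac{\xi_t'/2}{2\epsilon+\xi_t'/2}\ge\frac{\xi_t'}{5\epsilon},$$

so $\mathbb E_t\rho_t\ge1/(15k)$. By Lemma 2, the third term has conditional mean at most $-12\eta b_tI_t'+5760\eta L\epsilon$.

Adding the three bounds gives

$$\mathbb E_tU_{t+1}-U_t\le-\frac{10+\mu b_t}{60k}I_t+48\eta\bar\lambda+5764\eta L\epsilon .$$

By (6), $k\eta\bar\lambda\le2\cdot10^{-5}$ and $k\eta L\epsilon\le10^{-10}$. So the last two terms sum to at most $1/(240k)$. Since $1\le U_t\le3+\mu b_t$,

$$\mathbb E_tU_{t+1}\le U_t\exp\Big(\frac1{240k}-\frac{I_t}{60k}\Big).$$

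The indicator $I_t$ is known before $P_t$ is drawn. Hence $U_t\exp\big(\sum_{s<t}\frac{I_s}{60k}-\frac t{240k}\big)$ is a supermartingale. By (10), $\mathbb EU_0\le3+\mu L/n\le4$. Markov's inequality now gives

$$\Pr\Big(\sum_{t<T}I_t\ge T/2\Big)\le4e^{-T/(240k)}.$$

Outside this event, $\Sigma_T\ge\sum_{t<T}D_t\ge\epsilon T/2$. Since $k\le10^{-5}T_0$, the theorem follows. ∎

*Proof of Theorem 2.* On the event $\Sigma_T\ge\epsilon T/6$, apply Lemma 1. On its complement, use $\min_tG_t^2\le2L\delta_0$, $\delta_T\le LR^2/2$ and $\delta_T\le\delta_0$ for the three claims, respectively.

Since $LT_0\le\Lambda$, the complement has probability at most $4e^{-LT/(18\Lambda)}$. This is $\lesssim\Lambda/(LT)$, which proves claims 1 and 2. Claim 3 follows because $\tau\le L$ whenever $\delta_0>0$. ∎

### B.4 Proof of Theorem 3

Let $E$ be the span of $p_0$ and the $qT$ Gaussian vectors drawn in the first $T$ iterations, and let $\Pi$ be the projector onto $E$. By induction, $g_t\in E$ for $t<T$. The law of $E$ is rotation invariant and $\dim E\le2qT$. Thus $\mathbb E\|\Pi z\|^2\le(2T/n)\|z\|^2$ for every fixed $z$.

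**The first two terms.** Take a unit vector $v$, $f(x)=\frac L{16}(v^\top x)^2$ and $x_0=Rv$. Then $v^\top x_{t+1}=(1-\eta LC_t/8)\,v^\top x_t$ and $C_t\le\|\Pi v\|^2$. Hence

$$\frac{\mathbb E\delta_T}{\delta_0}\ge1-\frac{\eta L}4\sum_{t<T}\mathbb EC_t\ge1-\frac{\eta LT}4\min\Big\{1,\frac{2T}n\Big\}.$$

For $T=\lfloor\max\{\hat L/L,T_0\}\rfloor$ the right side is at least $1/2$. So $T\,\mathbb E\delta_T\ge\max\{\hat L,\sqrt{nL\hat L}\}R^2/64$.

The first inequality in the display also holds for RGF, where $\mathbb EC_t=q/d$. This proves the claim in Remark 1.

**The trace term.** If $n<4$, then $\Theta/q\le8\hat L$ and the first example suffices. Otherwise take $f(x)=\frac\Theta{2d}\|x\|^2$, $\|x_0\|=R$ and $T=\lfloor n/4\rfloor$. Since $x_T-x_0\in E$, we have $\mathbb E\|x_T\|^2\ge\mathbb E\|x_0-\Pi x_0\|^2\ge R^2/2$. So $T\,\mathbb E\delta_T\ge\Theta R^2/(64q)$.

Choosing the example that corresponds to the largest term proves the theorem. ∎

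### B.5 Proof of Theorem 4

Let $\gamma=6\eta(\hat L+\operatorname{tr}(H)/q)\ge6$. Define

$$E_t=G_t^2+n\eta\|h_t\|_H^2,\qquad J_t=E_t-\gamma\|h_t\|^2 .$$

Put $\alpha=\eta\ell_{t+1}\in[0,1]$. For a quadratic, $\nabla_{t+1}=\nabla_t-\eta Hg_t$ and $h_{t+1}=(1-\alpha)g_t$. Using $\eta^2\|Hg_t\|^2\le\alpha\|g_t\|^2$ and $1-2\alpha\le(1-\alpha)^2\le1-\alpha$, we obtain

$$J_{t+1}\le G_t^2-2\eta\nabla_t^\top Hg_t+n\eta\|g_t\|_H^2-\gamma\|g_t\|^2+\big[(2\gamma+1)\alpha-n\alpha^2\big]\|g_t\|^2 .$$

The bracket is at most $(2\gamma+1)^2/(4n)$.

Since $\mathbb E_tw_t=r_t/n$, the leading cross terms cancel:

$$\begin{aligned}\mathbb E_t\big[n\eta\|g_t\|_H^2-2\eta\nabla_t^\top Hg_t\big]={}&n\eta\|h_t\|_H^2+n\eta\,\mathbb E_t\|w_t\|_H^2\\&-2\eta\Big(\|h_t\|_H^2+\frac{h_t^\top Hr_t+\|r_t\|_H^2}n\Big).\end{aligned}$$

The last parenthesis is at least $\frac12\|h_t\|_H^2$. By (8),

$$n\eta\,\mathbb E_t\|w_t\|_H^2\le\frac\eta n(3L+n\bar\lambda)\|r_t\|^2\le\frac\gamma{2n}\|r_t\|^2 .$$

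Also, $\mathbb E_t\|g_t\|^2=\|h_t\|^2+\|r_t\|^2/n$ and $\|r_t\|^2\ge G_t^2-\mathbb E_t\|g_t\|^2$. Combining these facts gives

$$\mathbb E_tJ_{t+1}\le J_t-\eta\|h_t\|_H^2-\frac\gamma{2n}G_t^2+\frac{2\gamma^2}n\mathbb E_t\|g_t\|^2 .$$

Let $V_t=\delta_t+\frac{n\eta}{4\gamma^2}J_t$ and $\beta=\eta\tau/(8\gamma)$. Since $\operatorname{tr}H\ge d\tau$, we have $\beta\le1/(48n)$. By (4) and $G_t^2\ge2\tau\delta_t$,

$$\mathbb E_tV_{t+1}\le V_t-\frac{n\eta}{4\gamma^2}\Big(\frac{E_t}n+\frac\gamma{4n}G_t^2\Big)\le(1-\beta)V_t .$$

As $p_0$ is uniform, $\mathbb EE_0\le2G_0^2\le4L\delta_0$, so $\mathbb EV_0\le2n\delta_0$. On the other hand, (4) gives $V_t\ge\delta_t-\frac{n\eta}{4\gamma}\|h_t\|^2\ge\delta_t-n(\delta_t-\delta_{t+1})$. Therefore

$$\mathbb E\delta_{t+1}\le(1-1/n)\,\mathbb E\delta_t+2\delta_0(1-\beta)^t .$$

Since $\beta\le1/(2n)$, induction yields $\mathbb E\delta_t\le4n\delta_0(1-\beta)^t$. ∎

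## C Supplemental materials for Section 4

In Appendices C.1–C.3, $\nabla_t=\nabla f(y_t)$, $z_t=m_t-x_t$ and $N_t=\sum_{s\le t}W_sG_s^2$. We fix a minimizer $x^*$ nearest to $x_0$ and assume $G_0>0$.

### C.1 Preliminaries

**The value of $\Delta$.** In line 1 of Algorithm 2, (5) gives $\|g_t\|\ge(1-\eta L)^tG_0$. This is at least $G_0/2$ for $t\le1/(2\eta L)$. Together with (4), we get

$$\frac\eta2G_0^2\le\Delta\le\delta_0,\qquad\Delta\ge\frac{G_0^2}{16\max\{L,\hat L/n\}}.\tag{13}$$

**Regular iterations.** Call iteration $t$ *regular* if $\frac1{2n}\le\xi_t\le\frac2n$ and $Z_t\le28L/n$. For $t=0$ we also require $D_0\le1/n$.

We use two facts from [13, Lemma 5.3.2 and Theorem 5.1.4], with an absolute constant $c_2>0$.

- We have $\Pr(|\sqrt{n\xi_t}-1|>1/4)\le2e^{-c_2q}$.
- A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^m$ deviates from its mean by more than $\sqrt{q/m}$ with probability at most $2e^{-c_2q}$.

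Apply the second fact to $\zeta_t^\top u_t/\sqrt L$, to $\|u_t\|_H/\sqrt L$ and to $\overline{\nabla_0}^{\top}p_0$. Outside the exceptional events, $(\zeta_t^\top u_t)^2\le2L/n$, $\|u_t\|_H^2\le2\bar\lambda+4L/n$ and $D_0\le1/n$. By (12), each iteration is therefore regular except with probability $8e^{-c_2q}$.

Let $\mathcal R$ be the event that all $T$ iterations are regular. For $c_1$ large enough, $\Pr(\mathcal R^c)\le T^{-2}$. In a regular iteration,

$$g_t^\top\hat g_t=\nabla_t^\top\hat g_t=\|h_t\|^2+n\xi_t\|r_t\|^2\in[G_t^2/2,\,2G_t^2].\tag{14}$$

**The trajectory.** We have $W_t-W_{t-1}=2\omega_t$. For $t\ge1$ we also have $W_t\le2W_{t-1}$ and $W_t-W_{t-1}\le2W_{t-1}/n$. The updates give $W_ty_t=W_{t-1}x_t+2\omega_tm_t$, as well as

$$y_t-y_{t-1}=-\eta g_{t-1}+2z_t/\omega_{t+1},\tag{15}$$

$$\omega_{t+1}z_{t+1}-\omega_tz_t=-z_t-\theta_tW_t\hat g_t+\eta\omega_{t+1}g_t .\tag{16}$$

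Moreover, $W_{t-1}(x_t-x_0)=\sum_{s<t}[2\omega_s(m_s-x_0)-\eta W_sg_s]$. By Cauchy–Schwarz and $t/W_{t-1}\le1/n$,

$$\|z_t\|\le2\max_{s\le t}\|m_s-x_0\|+\eta\Big(\frac1n\sum_{s<t}W_s\|g_s\|^2\Big)^{1/2}\le3\sqrt{\eta B_t/n}.\tag{17}$$

### C.2 Stability of rule (7)

**Lemma 4.** $\mathbb E[\theta_TW_{T-1}\delta_T\mathbf 1_{\mathcal R}]\lesssim R_0^2+\bar\theta n^2\delta_0$.

*Proof.* We use the ARS potential [10, 1] and retain the descent terms:

$$Y_t=\tfrac12\theta_tW_{t-1}\delta_t+\tfrac12\|m_t-x^*\|^2+\tfrac\eta4\sum_{s<t}\theta_sW_s\|g_s\|^2 .$$

Smoothness and convexity give

$$W_t\delta_{t+1}+\tfrac\eta2W_t\|g_t\|^2\le W_t(f(y_t)-f^*)\le W_{t-1}\delta_t+2\omega_t\nabla_t^\top(m_t-x^*).$$

Since $\theta_{t+1}\le\theta_t$, it follows that

$$Y_{t+1}\le Y_t+\theta_t\omega_t(\nabla_t-\hat g_t)^\top(m_t-x^*)+\tfrac12\theta_t^2\omega_t^2\|\hat g_t\|^2 .\tag{18}$$

Let $\sigma$ be the number of iterations up to and including the first irregular one, with $\sigma=T$ if there is none. Both $\theta_t$ and the event $\{t<\sigma\}$ are determined before $P_t$ is drawn. Put

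$$Y=\max_{t\le\sigma}Y_t,\qquad Q=n\sum_{t<\sigma}\theta_t^2W_tG_t^2 .$$

The variable $Y$ is bounded, because $T$ is finite, $\nabla f$ is Lipschitz and $\|\hat g_t\|\le nG_t$.

We claim that $n\theta_tN_t\le106cB_t$ for $t<\sigma$. For $t=0$ this follows from $W_0\le6n^2$ and (13). For $t\ge1$, (15) gives $G_t\le2G_{t-1}+2L\|z_t\|/\omega_{t+1}$. By (17),

$$N_t\le17N_{t-1}+72L^2\eta B_t/n .$$

By (7) and (14), $n\theta_tN_{t-1}\le2cB_t$. Since also $\theta_t\le c\eta$, the claim follows.

Let $\theta_t'=\theta_t\mathbf 1\{t<\sigma\}$ and $B_{-1}=0$. Summing by parts twice,

$$Q=n\sum_{t<\sigma}(\theta_t'^2-\theta_{t+1}'^2)N_t\le212c\sum_{t<\sigma}(\theta_t'-\theta_{t+1}')B_t=212c\sum_{t<\sigma}\theta_t(B_t-B_{t-1}).$$

The three parts of $B_t$ contribute at most $2Y$, $4Y$ and $8cY$ to the last sum. Here we use $\Delta\le\delta_0$, the monotonicity of $\theta_t$, and $\|m_s-x_0\|^2\le8Y$ with $\bar\theta n\hat L\le c$. Thus $Q\le1500cY$.

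The middle terms of (18), summed over $t<\sigma$, form a martingale $M$. Since $\mathbb E_t\|\hat g_t\|^2\le nG_t^2$, its predictable variation satisfies $\langle M\rangle_T\le2YQ\le3000cY^2$. By Lenglart's inequality [6], a square-integrable martingale starting at zero satisfies $\mathbb E\max_{t\le T}|M_t|\le3\,\mathbb E\langle M\rangle_T^{1/2}$. Therefore

$$\mathbb EY\le Y_0+\mathbb E\max_t|M_t|+\tfrac12\mathbb EQ\le Y_0+\big(3\sqrt{3000c}+750c\big)\mathbb EY\le Y_0+\tfrac12\mathbb EY .$$

So $\mathbb EY\le2Y_0\le R_0^2+2\bar\theta n^2\delta_0$. On $\mathcal R$ we have $\sigma=T$, which proves the lemma. ∎

### C.3 A lower bound on $\theta_t$

**Lemma 5.** *On $\mathcal R$, $N_k\lesssim\Lambda_+B_{k+1}$ for every $k<T$. Consequently, by (7) and (14), $1/\theta_T\lesssim1/\bar\theta+n\Lambda_+$.*

*Proof.* The argument is deterministic. Sums run over $0\le t\le k$ unless indicated otherwise. Write $s_t=\|g_t\|$, $s_t'=\nabla_t^\top p_t$, and

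$$N=N_k,\qquad S=\sum W_ts_t^2,\qquad\beta=\frac{B_{k+1}}{\eta N},\qquad\chi=\max\{1,\sqrt{n\eta L}\}.$$

Then $\chi+\chi\log(1+\chi)+n\eta\bar\lambda\lesssim\eta\Lambda_+$, and our goal is $\beta\eta\Lambda_+\gtrsim1$. We may assume $\beta\chi\le1/4$, since otherwise the goal holds. By (3) and (7), $N/(2n)\le S\le\beta N$.

For $t\ge1$, let $\kappa_t=(\nabla_t-\nabla_{t-1})^\top(y_t-y_{t-1})\ge0$. Since $s_{t-1}=\nabla_{t-1}^\top p_t$, (11) gives

$$|s_t'-s_{t-1}|\le\sqrt{\ell_t\kappa_t},\qquad|G_t-G_{t-1}|\le\sqrt{L\kappa_t}.\tag{19}$$

Define

$$K=\sum_{t\ge1}W_t\kappa_t,\qquad\nu=\frac{nK}{\eta N},\qquad V=W_0G_0^2+\sum_{t\ge1}(W_tG_t^2-W_{t-1}G_{t-1}^2)_+ .$$

Note that $W_tG_t^2\le V$ for all $t\le k$.

*Step 1: variation of the gradient norm.* By (13) and $n^2\Delta\le\beta\eta N$, we have $W_0G_0^2\le96\beta\chi^2N/n$. By (19), each summand of $V$ with $t\ge1$ is at most $2W_tG_t\sqrt{L\kappa_t}+2W_{t-1}G_{t-1}^2/n$. Hence

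$$V\lesssim\chi N/n+\sqrt{LNK}\le(1+\sqrt\nu)\chi N/n .\tag{20}$$

*Step 2: total change of the gradient.* By (15), $K=K_1+K_2$, where

$$K_1=\eta\sum_{t\ge1}W_ts_{t-1}(s_{t-1}-s_t'),\qquad K_2=2\sum_{t\ge1}\omega_tz_t^\top(\nabla_t-\nabla_{t-1}).$$

Since $s_t^2=s_t'^2+\|w_t\|^2$,

$$2s_{t-1}(s_{t-1}-s_t')=s_{t-1}^2-s_t^2+\|w_t\|^2+(s_{t-1}-s_t')^2 .$$

Regularity gives $\|w_t\|^2\le2G_t^2/n$ and $s_0^2\le3G_0^2/n$. Telescoping and using (19),

$$K_1\le\frac\eta2\Big(W_0s_0^2+\frac{2S}n+\frac{2N}n+LK\Big)\le\frac{4\eta N}n+\frac K2 .$$

For $K_2$, we sum by parts using $z_0=0$ and (16), and drop the nonpositive terms containing $\nabla_t^\top g_t$:

$$K_2\le2\omega_kz_k^\top\nabla_k+2\sum_{t<k}z_t^\top\nabla_t+2\sum_{t<k}\theta_tW_t\nabla_t^\top\hat g_t .$$

By (17), $\|z_t\|\le3\eta\sqrt{\beta N/n}$. Also $\omega_kG_k\le\sqrt V$, and $\sum G_t\le\sqrt{N/n}$ because $\sum1/W_t\le1/n$. The last term is at most $4\eta N/n$ by (14) and $\theta_t\le\eta/n$. With (20) and $\beta\chi\le1/4$, these bounds give $K_2\lesssim(1+\nu^{1/4})\eta N/n$.

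Thus $\nu\lesssim1+\nu^{1/4}$, which forces $\nu\lesssim1$. We conclude that

$$K\lesssim\eta N/n,\qquad V\lesssim\chi N/n .\tag{21}$$

*Step 3: priors of high curvature.* Put $\ell_*=L/\chi$ and

$$\phi_t=\frac{\ell_*}{\ell_*+b_t}\in(0,1],\qquad\psi_t=\log(1+b_t/\ell_*)\in[0,\log(1+\chi)].$$

Lemma 2 and the concavity of the logarithm give

$$\tfrac12\rho_t(1-\phi_t)\le\psi_t-\psi_{t+1}+28\chi/n .$$

Multiply by $W_tG_t^2$ and sum by parts. By (21),

$$\sum W_tG_t^2\rho_t(1-\phi_t)\le2V\log(1+\chi)+56\chi N/n\lesssim\chi\log(1+\chi)N/n .$$

Regularity gives $\rho_ts_t^2=\|w_t\|^2\ge\|r_t\|^2/(2n)$. Hence $\|r_t\|^2\le G_t\|r_t\|\le\sqrt{2n\rho_t}\,G_ts_t$. By Cauchy–Schwarz and $S\le\beta N$,

$$\sum W_t(1-\phi_t)\|r_t\|^2\lesssim N\sqrt{\beta\chi\log(1+\chi)} .\tag{22}$$

*Step 4: priors of low curvature.* Let $\Psi_t=\phi_ts_t'^2$ and $\lambda=8\bar\lambda+\ell_*$. We have $\phi_t\ell_t\le\lambda$, and Lemma 2 gives $\phi_{t+1}\ge\phi_t-28\chi/n$. So for $t<k$, (19) yields

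$$\Psi_{t+1}\ge\phi_{t+1}s_t^2-2s_t\sqrt{\lambda\kappa_{t+1}}\ge\Psi_t+\frac{\phi_t\|r_t\|^2}{2n}-\frac{28\chi}ns_t^2-2s_t\sqrt{\lambda\kappa_{t+1}} .\tag{23}$$

Let $j=n\sqrt{\beta/\chi}$. Since $n\beta\ge1/2$ and $\beta\chi\le1/4$, we have $j\ge1$. Define the cutoff $\pi_t=\min\{1,(k-t)/j\}$. As $W_t$ increases, $\pi_k=0$ and $0\le\Psi_t\le s_t^2$, summation by parts gives

$$\sum_{t<k}W_t\pi_t(\Psi_{t+1}-\Psi_t)\le S/j .$$

At most $2j$ indices have $\pi_t<1$, and each satisfies $W_t\|r_t\|^2\le V$. Multiplying (23) by $W_t\pi_t$ and summing, we obtain

$$\begin{aligned}\sum W_t\phi_t\|r_t\|^2&\le2jV+\frac{2nS}j+56\chi S+4n\sqrt{\lambda SK}\\&\lesssim N\sqrt{\beta(\chi+n\eta\bar\lambda)} .\end{aligned}\tag{24}$$

The last step uses (21), $S\le\beta N$ and $n\eta\ell_*\le\chi$.

Finally, $N\le S+\sum W_t\|r_t\|^2$ and $S\le N/4$. Adding (22) and (24) gives $N\lesssim N\sqrt{\beta\eta\Lambda_+}$, as required. ∎

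### C.4 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Since $W_{T-1}\ge T^2$, Lemmas 4 and 5 bound the contribution of $\mathcal R$ as claimed. By line 4 of Algorithm 2, the complement contributes at most $\delta_0/T^2$. The claimed bound contains the larger term $n^2\delta_0/T^2$. ∎

*Proof of Corollary 1.* (a) By (13), $1/\bar\theta\lesssim n^2L+n\hat L$. Convexity gives $\delta_0\le G_0R_0$, so $\bar\theta n^2\delta_0\le\delta_0^2/G_0^2\le R_0^2$. Finally, $\log(e+x)\le1+x$ implies $\Lambda_+\lesssim\hat L+nL$. Now apply Theorem 5.

(b) Let $x'$ be the last iterate of the preliminary run. Consider the event that all its iterations are regular and $\Sigma_T\ge\epsilon T/6$. On this event, (14) gives

$$\bar\theta\asymp\frac{\eta\Sigma_T}{nT}\gtrsim\frac1{n\Lambda}\ge\frac1{n\Lambda_+}.$$

Lemma 1 gives $\bar\theta n^2(f(x')-f^*)\lesssim nR^2/T\le R^2$, and $\operatorname{dist}(x',X^*)\le R$. Theorem 5, applied conditionally on the preliminary run, then gives the claimed bound.

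On the complement the error is at most $LR^2/2$. By Theorem 1, its contribution is at most

$$LR^2\big(T^{-2}+4e^{-T/(18T_0)}\big)\lesssim\frac{LT_0^2R^2}{T^2}=\frac{n\hat LR^2}{T^2}\le\frac{n\Lambda_+R^2}{T^2}.\qquad∎$$
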